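\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\bc{\mathbf{c}}
\newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}}
\newcommand\bg{\mathbf{g}}
\newcommand\bh{\mathbf{h}}
\newcommand\bn{\mathbf{n}}
\newcommand\bp{\mathbf{p}}
\newcommand\br{\mathbf{r}}
\newcommand\bs{\mathbf{s}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bff{\mathbf{f}}
\newcommand\bA{\mathbf{A}}
\newcommand\bF{\mathbf{F}}
\newcommand\bG{\mathbf{G}}
\newcommand\bH{\mathbf{H}}
\newcommand\bI{\mathbf{I}}
\newcommand\bL{\mathbf{L}}
\newcommand\bM{\mathbf{M}}
\newcommand\bP{\mathbf{P}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bR{\mathbf{R}}
\newcommand\0{\mathbf{0}}
\newcommand\hbx{\hat{\mathbf{x}}}
\newcommand\xo{\mathbf{x}^{\circ}}
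\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bze{\boldsymbol{\zeta}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bnu{\boldsymbol{\nu}}
\newcommand\bla{\boldsymbol{\lambda}}
\newcommand\bLa{\boldsymbol{\Lambda}}
\newcommand\bPhi{\boldsymbol{\Phi}}
\newcommand\bPi{\boldsymbol{\Pi}}
\newcommand\cI{\mathcal{I}}
\newcommand\cS{\mathcal{S}}
\newcommand\cU{\mathcal{U}}
\newcommand\cX{\mathcal{X}}
\DeclareMathOperator{\spn}{span}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Online State Estimation with Nonlinear Asynchronous Sensors: A Sharp Local Error Law and a Rigidity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal online state estimator of Cavraro, Dall'Anese, Comden and Bernstein is studied for finitely many smooth nonlinear sensors that report asynchronously and are jointly observable over every window of $\tau$ steps. Let $\Delta_x$ and $\Delta_n$ bound the state variation and the noise. Near states where every subset of sensors has a Jacobian of constant rank, for fixed inertia and a good initial estimate, the asymptotic error is $O(\tau\Delta_x+\Delta_n+\tau\Delta_n^2)$ whenever this quantity is small. The last term has no linear counterpart, and it is attained unless the sensors meet an explicit second-order condition. This condition is rigid. In dimension $N\geq3$, with more than $N$ sensors whose gradients are in general position, the estimator tolerates small noise uniformly in $\tau$ throughout a region if and only if each sensor locally measures a function of a linear form or of the distance to a fixed point. For $N\geq 3$ and at least $N+4$ generic sensors, no other smooth nondegenerate regularizer removes the extra term. In contrast, an estimator that refreshes its Jacobians only occasionally attains the optimal local order $\tau\Delta_x+\Delta_n$, with neither the second-order condition nor the constant-rank condition.
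\end{abstract}

\section{Introduction}

Power grids and sensor networks are monitored by devices that do not report together. Some meters stream data while others stay silent for long periods, so the readings available at one instant rarely determine the state. For this situation, Cavraro, Dall'Anese, Comden and Bernstein~\cite{CDCB} introduced an online state estimator (OSE) that needs no dynamical model. It fits the current readings while penalizing the distance from the previous estimate. They analyzed linear sensors and named nonlinear measurement models as a direction for future research.

This paper takes up that problem for the model\footnote{\emph{Notation:} boldface letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean or the induced norm. The pseudoinverse of $\bA$ is $\bA^+$, the Jacobian of a map $\bff$ is $D\bff$, and $\partial_\bv$ is the derivative along $\bv$. The Lie bracket is $[\bff,\bff']=(D\bff')\bff-(D\bff)\bff'$. The positive constants $c$, $C$, $\epsilon_0$, and those hidden in $O(\cdot)$, may depend on the sensors, on the states considered and on the estimator. They never depend on time, on the schedule, or on $\tau$, $\Delta_x$, $\Delta_n$.}
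\begin{equation}
\by(t)=\bh_{\cI(t)}(\bx(t))+\bn(t),
\label{eq:model}
\end{equation}
where $\cI(t)$ is the set of sensors reporting at time $t$ and $\bh_{\cI}$ stacks their measurement functions. Power flows and ranges are typical examples. The main question is whether the OSE tolerates long silences, that is, whether small noise causes only a small error however long one must wait for full observability.

For finitely many linear sensors it does. Projections onto finitely many affine subspaces stay bounded in any order~\cite{Meshulam}, products of relaxed projections contract independently of their length~\cite{Bauschke}, and their steps are absolutely summable~\cite{GT}. Explicit contraction factors that depend on the length are given in~\cite{GM}. Nonlinear methods of the same family have been analyzed for alternating projections onto manifolds~\cite{LM} and for cyclic Kaczmarz iterations that skip updates once a known noise level is reached~\cite{HLS}. Those analyses do not address persistent noise together with arbitrarily long windows.

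Several mechanisms that appear below are known elsewhere. Shamir and Yomdin~\cite{SY} showed that Lie brackets decide whether a redundant manipulator returns to its initial configuration after a closed path. Commutation of gradient fields is also the key to when gradient flow behaves as mirror descent~\cite{LWLA}. Label noise moves stochastic gradient descent along a manifold of minimizers~\cite{BGVV,LWA}, an instance of the effect studied in~\cite{Katz}. Finally, fixing the linearization points is a known way to improve the consistency of extended Kalman filters in robot mapping~\cite{HMR}.

The contribution of this paper is an answer to the question above at generic states. Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching local error bounds, with constants and a basin of attraction that do not depend on the window length. Theorem~\ref{thm:rigid} characterizes the sensor libraries that tolerate long silences. In dimension at least three, and under a coupling condition, they consist only of linear and range sensors. Theorem~\ref{thm:stoch} shows that random noise is enough to cause the failure. Theorem~\ref{thm:metric} shows that, for generic and sufficiently redundant libraries, changing the regularizer does not help. Theorem~\ref{thm:frozen} shows that freezing the Jacobians does. To the best of my knowledge, the window-independent nonlinear bounds, the classification and the obstruction for all regularizers are new.

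\section{The State Estimator}

Let $\bx(t)\in\mathbb R^N$, with $N\geq2$. A \emph{library} consists of continuous functions $h_1,\dots,h_K:\mathbb R^N\to\mathbb R$ that are smooth, with nonzero gradients $\bg_i$, on an open set $\Omega$. A \emph{schedule} is a sequence of nonempty sets $\cI(t)\subseteq\{1,\dots,K\}$. As in~\cite{CDCB}, the information on the state and on the noise is
\begin{equation*}
\|\bx(t)-\bx(t-1)\|\leq\Delta_x,\qquad \|\bn(t)\|\leq\Delta_n .
\end{equation*}
Given an inertia parameter $\gamma>0$, the OSE computes
\begin{equation}
\hbx(t)\in\arg\min_\bw\ \|\by(t)-\bh_{\cI(t)}(\bw)\|^2+\gamma\|\bw-\hbx(t-1)\|^2 .
\label{eq:ose}
\end{equation}
Fixed sensor weights can be absorbed into the $h_i$.

For a set $\cS$ of sensors, let $\bA_\cS(\bx)$ be the Jacobian of $\bh_\cS$ and $\bP_\cS(\bx)$ the orthogonal projector onto its row space. Write $\bA(\bx)$ for the Jacobian of the whole library. Comparing the cost in~\eqref{eq:ose} with its value at $\hbx(t-1)$ gives
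\begin{equation}
\sqrt\gamma\,\|\hbx(t)-\hbx(t-1)\|\leq\|\by(t)-\bh_{\cI(t)}(\hbx(t-1))\| .
\label{eq:step}
\end{equation}
The vector on the right is the \emph{innovation}. If $\hbx(t-1)\in\Omega$ and the innovation is small, all minimizers lie in a ball on which the cost is strongly convex. The minimizer is then unique and depends smoothly on the data. Whenever $\hbx(t)\in\Omega$, stationarity reads
\begin{equation}
\hbx(t)-\hbx(t-1)=\bA_{\cI(t)}(\hbx(t))^\top\bla,\qquad
\gamma\bla=\by(t)-\bh_{\cI(t)}(\hbx(t)).
\label{eq:kkt}
\end{equation}

Fix a point of $\Omega$ and evaluate all Jacobians there. The linearized estimator is described by
\begin{equation*}
\bLa_\cI=\gamma(\bA_\cI^\top\bA_\cI+\gamma\bI)^{-1},\qquad
\bL_\cI=\tfrac1\gamma\bLa_\cI\bA_\cI^\top,\qquad
\bPhi(t,s)=\bLa_{\cI(t)}\cdots\bLa_{\cI(s+1)},
\end{equation*}
with $\bPhi(s,s)=\bI$. The matrix $\bLa_\cI=\bI-\bL_\cI\bA_\cI$ is symmetric and nonexpansive. If all reports in $(s,t]$ come from $\cS$, then
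\begin{equation}
\bPhi(t,s)-\bI=\bP_\cS\big(\bPhi(t,s)-\bI\big)\bP_\cS .
\label{eq:block}
\end{equation}

Such an interval has a \emph{greedy cut} into consecutive pieces, formed until the interval is exhausted. Each odd piece is the longest stretch, possibly empty, in which some sensor of $\cS$ is silent. Each even piece is the single step that follows. Thus every sensor of $\cS$ reports during an odd piece and its successor, and there are at most $2(t-s)$ pieces.

The next result is essentially contained in~\cite{Bauschke,GT}. A proof is included for completeness.

\begin{lemma}
For each linearization point there are $q\in(0,1)$ and $M>0$ such that, for every schedule and all $s<t$:
\begin{enumerate}
\item[(i)] $\|\bPhi(t,s)\bP_\cS\|\leq q$, where $\cS=\bigcup_{s<k\leq t}\cI(k)$;
\item[(ii)] $\big\|\sum_{k=s+1}^t\bPhi(t,k)\bL_{\cI(k)}\bn(k)\big\|\leq M\max_k\|\bn(k)\|$ for all vectors $\bn(k)$.
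\end{enumerate}
\label{lem:linear}
\end{lemma}

\begin{IEEEproof}
(i) Let $\bv=\bP_\cS\bv$ and $W=\|\bv\|^2-\|\bPhi(t,s)\bv\|^2$. A step $\bv'\mapsto\bLa_\cI\bv'$ lowers the squared norm by at least $c\|\bA_\cI\bv'\|^2$. If the sensors seen before this step form the set $\cS'$, then $\|\bv'-\bv\|\leq2\|\bP_{\cS'}\bv\|$ by~\eqref{eq:block}. Hence
\begin{equation*}
\|\bP_{\cS'\cup\cI}\bv\|=O\big(\|\bA_{\cS'}\bv\|+\|\bA_\cI\bv\|\big)=O\big(\|\bP_{\cS'}\bv\|+\sqrt W\big).
\end{equation*}
The set $\cS'$ starts empty and grows at most $K$ times, so $\|\bv\|^2=O(W)$.

(ii) Take the inner product with a unit vector $\bv_0$ and reverse time. It suffices to show that $\sum_k\|\bA_{\cI_k}\bv_k\|=O(\|\bP_\cS\bv_0\|)$ whenever $\bv_k=\bLa_{\cI_k}\bv_{k-1}$ and all $\cI_k\subseteq\cS$. Use induction on $|\cS|$ and the greedy cut. A piece starting at $\bv$ contributes $O(\|\bP_\cS\bv\|)$. This follows from the induction hypothesis for odd pieces and is immediate for even ones. By (i), $\|\bP_\cS\bv\|$ shrinks by the factor $q$ over each pair of pieces.
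\end{IEEEproof}

\begin{remark}
The factor $q$ depends on the angles between the sensors, so the value $\gamma/(\gamma+\bar\lambda)$ stated in~\cite[Prop.~1]{CDCB} cannot be used. For two unit rows that value is $\gamma/(\gamma+1)$, whereas $\|\bLa_{\{2\}}\bLa_{\{1\}}\|\to1$ as the rows become parallel. No result of~\cite{CDCB} is needed below.
\end{remark}

\section{The Estimator's Performance}

The estimation error is $\bxi(t)=\hbx(t)-\bx(t)$. The window condition of~\cite{CDCB} takes the following form.

\begin{assumption}
The state stays in a compact set $\cX\subset\Omega$. The set $\cS$ of sensors that report during any $\tau$ consecutive steps satisfies $\ker\bA_\cS(\bx)=\{\0\}$ for all $\bx\in\cX$.
\label{ass:tau}
\end{assumption}

A state $\bx\in\Omega$ is \emph{observable} if $\ker\bA(\bx)=\{\0\}$. It is \emph{regular} if every $\bA_\cS$ has constant rank near $\bx$. Regular states form an open dense subset of $\Omega$. The library is \emph{flat} at $\bx$ if
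\begin{equation}
\nabla^2h_i(\bx)\,\bg_j(\bx)\in\spn\{\bg_i(\bx),\bg_j(\bx)\}\qquad\text{for all } i,j,\text{ including } i=j .
\label{eq:flat}
\end{equation}
In the \emph{$\cS$-schedule}, all sensors report at the multiples of $\tau$, and exactly those in $\cS$ report at all other times. The theorems of this section are proved in the Appendix.

\paragraph{Bounded Noise}
The first result is the nonlinear tracking guarantee.

\begin{theorem}
Let $\cX$ be a compact set of regular states. There are $C$, $\epsilon_0$ and $\psi\in(0,1)$, depending only on the library, on $\cX$ and on $\gamma$, with the following property. Let Assumption~\ref{ass:tau} hold and put
\begin{equation*}
\beta=\tau\Delta_x+\Delta_n+\tau\Delta_n^2 .
\end{equation*}
If $\|\bxi(0)\|\leq\epsilon_0$ and $\beta\leq\epsilon_0$, then
\begin{equation}
\|\bxi(t)\|\leq C\big(\psi^{\lfloor t/\tau\rfloor}\|\bxi(0)\|+\beta\big),\qquad t\geq0 .
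\label{eq:upper}
\end{equation}
If the library is flat on a neighborhood of $\cX$, the same holds with $\beta=\tau\Delta_x+\Delta_n$.
\label{thm:upper}
\end{theorem}

\begin{remark}
No estimator can avoid the first two terms of $\beta$, provided that they are small, $\tau\geq2$, and $\cX$ has an interior point $\xo$. Under the $\{1\}$-schedule, a state that leaves $\xo$ along a level set of $h_1$ and returns by each full report produces the same data as a state at rest. It can travel a distance $c\tau\Delta_x$. Likewise, noise can hide a constant offset of size $c\Delta_n$.
\label{rem:opt}
\end{remark}

The third term is caused by the estimator itself, and it is present whenever flatness fails.

\begin{theorem}
Let $\bx(t)\equiv\xo\in\Omega$, and suppose that the library is not flat at $\xo$. There are a set $\cS$ of one or two sensors and $c>0$ with the following property. For every $\tau\geq2$ and $\Delta_n\in(0,1]$, some periodic noise bounded by $\Delta_n$ yields, under the $\cS$-schedule and from any initial estimate,
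\begin{equation}
\limsup_{t\to\infty}\|\bxi(t)\|\geq c\min\{1,\ \Delta_n+\tau\Delta_n^2\}.
\label{eq:lower}
\end{equation}
Moreover, $c$ can be chosen independent of $\gamma\in(0,\infty)$ if two sensors with independent gradients satisfy, at $\xo$,
\begin{equation}
\nabla^2h_j\,\bg_i-\nabla^2h_i\,\bg_j\notin\spn\{\bg_i,\bg_j\}.
\label{eq:bracket}
\end{equation}
\label{thm:lower}
\end{theorem}

Under~\eqref{eq:bracket}, therefore, even an inertia tuned to $\tau$ and $\Delta_n$ does not remove the term $\tau\Delta_n^2$.

For an observable state $\xo$, let $E(\xo,\tau,\Delta_n)$ be the supremum of $\|\bxi(t)\|$ when $\bx(t)\equiv\xo=\hbx(0)$. The supremum runs over all times, all noises bounded by $\Delta_n$, and all schedules meeting Assumption~\ref{ass:tau} with $\cX=\{\xo\}$. Call the estimator \emph{robust to asynchrony} at $\xo$ if
\begin{equation*}
\lim_{\Delta_n\to0}\ \sup_\tau\ E(\xo,\tau,\Delta_n)=0 .
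\end{equation*}

Sensor $i$ is of \emph{linear type} on a set $\cU$ if $\bg_i(\bx)$ is parallel there to a fixed vector $\ba_i$. It is of \emph{range type} if $\bg_i(\bx)$ is parallel to $\bx-\bs_i$ for a fixed $\bs_i\notin\cU$. Locally, $h_i$ is then a function of $\ba_i^\top\bx$ or of $\|\bx-\bs_i\|$.

The library is \emph{coupled} at $\bx$ if there are no index $i$ and no subspace $\{\0\}\neq\mathcal V\subsetneq\bg_i^\perp$ such that every $(\bI-\bP_{\{i\}})\bg_j$ lies in $\mathcal V$ or is orthogonal to it. This holds when $K>N$ and the gradients are in general position, meaning that any $N$ of them are independent. In that case $\mathcal V$ and its complement in $\bg_i^\perp$ together contain at most $N-1$ of the $K-1$ projected gradients with $j\neq i$.

\begin{theorem}
Let $\cU$ be a connected open set of regular observable states, and fix $\gamma>0$. The following are equivalent.
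\begin{enumerate}
\item[(i)] The OSE is robust to asynchrony at every state of $\cU$.
\item[(ii)] For every $\xo\in\cU$, $\sup_\tau E(\xo,\tau,\Delta_n)=O(\Delta_n)$ as $\Delta_n\to0$.
\item[(iii)] The library is flat on $\cU$.
\end{enumerate}
If $N\geq3$ and the library is coupled on $\cU$, they are also equivalent to:
\begin{enumerate}
\item[(iv)] Every sensor is of linear type or of range type on $\cU$.
\end{enumerate}
\label{thm:rigid}
\end{theorem}

\paragraph{Stochastic Noise}
With linear sensors, zero-mean noise does not affect the mean error. With nonlinear sensors it can produce a steady drift. Part (i) below is a counterpart, for the OSE, of the label-noise drift in~\cite{BGVV,LWA}.

\begin{theorem}
Let $\bx(t)\equiv\xo=\hbx(0)\in\Omega$, let $\cI(t)\equiv\cS$, and let the noise vectors be i.i.d.
\begin{enumerate}
\item[(i)] Suppose that the gradients of $\cS$ are independent at $\xo$, and that the noise has mean $\0$, covariance $\sigma^2\bI$ and norm at most $\Delta_n$. With $\bH(\bx)=\bA_\cS(\bx)\bA_\cS(\bx)^\top$, define
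\begin{equation}
\bmu=\frac1{2\gamma}\big(\bI-\bP_\cS(\xo)\big)\,
\nabla\log\frac{\det(\gamma\bI+\bH(\bx))}{\det(2\gamma\bI+\bH(\bx))}\bigg|_{\bx=\xo}.
\label{eq:mu}
\end{equation}
Then $\mathbb E\|\bxi(t)-t\sigma^2\bmu\|\leq C(\Delta_n+t^2\Delta_n^4)$ whenever $\Delta_n+t\Delta_n^2\leq\epsilon_0$.
\item[(ii)] Suppose that the library is not flat at $\xo$, and take $\cS$ from Theorem~\ref{thm:lower}. There is $\rho>0$ such that $\sup_t\|\bxi(t)\|>\rho$ almost surely, for every noise law whose support contains a neighborhood of $\0$.
\end{enumerate}
\label{thm:stoch}
\end{theorem}

\paragraph{Other Regularizers}
One might blame the Euclidean penalty in~\eqref{eq:ose}. Say that an estimator is of \emph{gradient type} if a report $y$ of sensor $i$ alone changes the estimate $\bz$ into $F_i(\bz,y-h_i(\bz))$, where $F_i(\bz,u)$ is smooth near $(\xo,0)$ and
\begin{equation}
F_i(\bz,0)=\bz,\qquad \frac{\partial F_i}{\partial u}(\bz,0)=\alpha_i(\bz)\bG(\bz)\bg_i(\bz).
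\label{eq:gtype}
\end{equation}
Here $\alpha_i>0$ is smooth, and $\bG$ is a smooth symmetric positive definite matrix shared by all sensors.

This class includes nonlinear Kaczmarz, mirror descent and natural gradient updates with constant step sizes. It also includes the local minimizer of~\eqref{eq:ose} when the penalty is replaced by any smooth function of $(\bw,\bz)$ with a nondegenerate minimum at $\bw=\bz$. If the Hessian of that penalty in $\bw$ is $2\bG^{-1}$ at $\bw=\bz$, then~\eqref{eq:gtype} holds with $\alpha_i=1/(1+\bg_i^\top\bG\bg_i)$.

\begin{theorem}
Let $N\geq3$ and $K\geq N+4$. Fix pairwise independent gradients $\bg_i(\xo)$ that span $\mathbb R^N$. There is a closed set $\mathcal Z$ of measure zero, in the space of $K$-tuples of symmetric matrices, with the following property. If $(\nabla^2h_i(\xo))_i\notin\mathcal Z$, then every estimator of gradient type satisfies
\begin{equation*}
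E(\xo,\tau,\Delta_n)\geq c\min\{1,\tau\Delta_n^2\}\qquad\text{for all }\tau\geq7,\ \Delta_n\leq\epsilon_0 ,
\end{equation*}
where $c$ and $\epsilon_0$ may depend on the estimator. In particular, none is robust to asynchrony at $\xo$.
\label{thm:metric}
\end{theorem}

\paragraph{Frozen Jacobians}
A remedy is to keep the exact innovation and to evaluate the gain at an \emph{anchor} $\bc$:
\begin{equation}
\hbx(t)=\hbx(t-1)+\bL_{\cI(t)}(\bc)\big(\by(t)-\bh_{\cI(t)}(\hbx(t-1))\big).
\label{eq:frozen}
\end{equation}
There are finitely many anchors, each with a radius $\rho_\bc$. At time $0$, and whenever $\|\hbx(t)-\bc\|>2\rho_\bc$, the estimator selects an anchor $\bc'$ with $\|\hbx(t)-\bc'\|\leq\rho_{\bc'}$. Its running memory is the estimate and the index of the anchor.

\begin{theorem}
For every library, every $\gamma>0$ and every compact set $\cX$ of observable states, there are anchors, radii and constants $C$, $\epsilon_0$, $\psi\in(0,1)$ with the following property. Under Assumption~\ref{ass:tau}, the estimator~\eqref{eq:frozen} satisfies~\eqref{eq:upper} with $\beta=\tau\Delta_x+\Delta_n$, provided that $\|\bxi(0)\|\leq\epsilon_0$ and $\beta\leq\epsilon_0$.
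\label{thm:frozen}
\end{theorem}

Neither regularity nor flatness is required, and the design does not use $\tau$, $\Delta_x$ or $\Delta_n$. The order is optimal by Remark~\ref{rem:opt}.

\section{A Power Network Example}

Consider a lossless line of unit reactance. The state $(v_1,v_2,\theta)$ collects the two voltage magnitudes and the angle difference. The sensors measure the active flow, the reactive flow and one voltage:
\begin{equation*}
h_1=v_1v_2\sin\theta,\qquad h_2=v_1^2-v_1v_2\cos\theta,\qquad h_3=v_1 .
\end{equation*}
At $v_1=v_2=1$, direct computation gives
\begin{align*}
\bg_1\times\bg_2&=(1,\ 2\cos\theta-1,\ -2\sin\theta)^\top,\\
\nabla^2h_2\,\bg_1-\nabla^2h_1\,\bg_2&=(2\sin\theta,\ -2\sin\theta,\ 3-2\cos\theta)^\top .
\end{align*}
The first vector has inner product $1$ with $\bg_3$, so the state is regular and observable. The inner product of the two vectors is $-2\sin\theta$, so~\eqref{eq:bracket} holds whenever the line carries active power. If the voltmeter reports once every $\tau$ steps, the bound~\eqref{eq:lower} applies uniformly in the inertia.

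At $\theta=0$, with only the active flow reporting, formula~\eqref{eq:mu} gives
\begin{equation*}
\bmu=\frac{(1,1,0)^\top}{(1+\gamma)(1+2\gamma)} .
\end{equation*}
To leading order, each noisy reading raises both voltage estimates by $\sigma^2/((1+\gamma)(1+2\gamma))$ on average, although the state is at rest. In both cases, for small noise and a good initial estimate, the error of~\eqref{eq:frozen} is asymptotically $O(\Delta_n)$ for every $\tau$.

\section{Conclusion}

At regular states, nonlinearity adds the term $\tau\Delta_n^2$ to the local error of the OSE unless the library is flat. For coupled libraries in dimension at least three, flatness on a region singles out linear and range sensors. Freezing the Jacobians removes the term for every observable library. The upper bounds are local, and their constants have not been quantified in terms of the network size. The behavior of the OSE at nonregular states, and that of filters carrying a covariance matrix, remain open.

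\appendix

Throughout, matrices without an argument are evaluated at $\xo$.

Let $\xo$ be regular, and let $\mathcal B$ be the closed ball of small radius $\rho$ around it. Hidden constants do not depend on $\rho$. For each nonempty $\cS$, choose $\cS_0\subseteq\cS$ whose gradients form a basis of the row space of $\bA_\cS$, and put
\begin{equation*}
\bze_\cS(\bz,\bx)=\bA_{\cS_0}(\bz)^+\big(\bh_{\cS_0}(\bz)-\bh_{\cS_0}(\bx)\big).
\end{equation*}
This vector measures the part of $\bz-\bx$ that is visible to $\cS$. For $\bz,\bz',\bx,\bx'\in\mathcal B$, write $\bze=\bze_\cS(\bz,\bx)=O(\rho)$ and $\bd=\bz'-\bz$. Then
\begin{align}
\bh_\cS(\bz)-\bh_\cS(\bx)&=\bA_\cS(\bz)\bze+O(\|\bze\|^2),\label{eq:z1}\\
\bze_{\cS'}(\bz,\bx)&=\bP_{\cS'}\bze+O(\rho\|\bze\|),\qquad\emptyset\neq\cS'\subseteq\cS,\label{eq:z2}\\
\bze_\cS(\bz',\bx')-\bze&=\bP_\cS(\bz)\bd+O\big(\|\bd\|^2+\|\bd\|\|\bze\|+\|\bx'-\bx\|\big).\label{eq:z3}
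\end{align}
Indeed, by the constant rank theorem $\bh_\cS$ is locally a smooth function of $\bh_{\cS_0}$, and expanding that function gives~\eqref{eq:z1}. Substituting~\eqref{eq:z1} into the definition of $\bze_{\cS'}$ gives~\eqref{eq:z2}. Equation~\eqref{eq:z3} is a Taylor expansion of the definition.

\begin{lemma}
Let $\omega=\Delta_x$ if the library is flat near $\xo$, and $\omega=\Delta_x+\Delta_n^2$ otherwise. The following holds for $\rho$ small enough. Suppose that $\hbx(k),\bx(k)\in\mathcal B$ for $s\leq k\leq t$, that all reports in $(s,t]$ come from $\cS$, and that $\Delta_n\leq1$ and $T\omega\leq1$, where $T=t-s$. With $\bze=\bze_\cS(\hbx(s),\bx(s))$ and $\bd=\hbx(t)-\hbx(s)$,
\begin{align}
\bd&=\big(\bPhi(t,s)-\bI\big)\bze+O\big(\rho\|\bze\|+\Delta_n+T\omega\big),\label{eq:a}\\
\big(\bI-\bP_\cS(\hbx(s))\big)\bd&=O\big(\|\bze\|^2+T\omega\big).\label{eq:b}
\end{align}
\label{lem:shadow}
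\end{lemma}

\begin{IEEEproof}
\emph{Step 1: in the flat case the left side of~\eqref{eq:b} vanishes.} Write $\bP=\bP_\cS(\cdot)$, and let $\bv$ lie in its range at some point. Differentiating $\bP\bg_i=\bg_i$, $i\in\cS$, gives $(\partial_\bv\bP)\bg_i=(\bI-\bP)\nabla^2h_i\,\bv=\0$ by~\eqref{eq:flat}. Thus $(\partial_\bv\bP)\bP$ and its transpose vanish, and $\bP^2=\bP$ yields $\partial_\bv\bP=\0$.

Consequently $\bP$ is constant along solutions of $\dot\bz=\bP(\bz)\bv$. If $\bv$ lies in the range of $\bP(\bz(0))$, the solution is a straight line with velocity $\bv$. By~\eqref{eq:kkt}, $\hbx(k-1)-\hbx(k)$ lies in the range of $\bP(\hbx(k))$. Therefore $\bP(\hbx(k))$ does not depend on $k$, and its range contains $\bd$.

\emph{Step 2: the case $T=1$.} By~\eqref{eq:z1}, the innovation is $\bu=-\bA_\cI\bze+O(\rho\|\bze\|+\Delta_n+\Delta_x)$. By~\eqref{eq:step} and~\eqref{eq:kkt}, $\bd=O(\|\bu\|)$ and
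\begin{equation*}
(\gamma\bI+\bA_\cI^\top\bA_\cI)\bd=\bA_\cI^\top\bu+O(\rho\|\bu\|).
\end{equation*}
This proves~\eqref{eq:a}. Since $\bd$ lies in the range of $\bP_\cS(\hbx(t))$, the left side of~\eqref{eq:b} is $O(\|\bd\|^2)$, which proves~\eqref{eq:b} in the nonflat case. The case $T=0$ is trivial.

\emph{Step 3: induction on $|\cS|$.} Take the greedy cut of $(s,t]$, with $m\leq2T$ pieces. Both estimates hold on each even piece by Step 2. They hold on each nonempty odd piece by the induction hypothesis for a proper subset of $\cS$, together with~\eqref{eq:block} and~\eqref{eq:z2}.

Let $T_k$, $\bd_k$ and $\bPhi_k$ be the length, displacement and transition matrix of piece $k$. Let $\bze_k$ be the value of $\bze_\cS$ at its end, with $\bze_0=\bze$. Put $b_k=\Delta_n+T_k\omega$ and $b=\Delta_n+T\omega$. From~\eqref{eq:a}, $\bd_k=O(\|\bze_{k-1}\|+b_k)$, and~\eqref{eq:block}, \eqref{eq:z2} and~\eqref{eq:z3} give
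\begin{equation*}
\bze_k=\bPhi_k\bP_\cS\bze_{k-1}+O\big(\rho\|\bze_{k-1}\|+b_k\big).
\end{equation*}
By Lemma~\ref{lem:linear}(i), a product of $l\geq1$ consecutive matrices $\bPhi_k\bP_\cS$ has norm at most $q^{\lfloor(l-1)/2\rfloor}$. When the recursion is unrolled, the error terms are therefore convolved with a fixed summable sequence. Such a convolution is bounded on $\ell^\infty$ and on $\ell^2$. For small $\rho$ the terms $\rho\|\bze_{k-1}\|$ can be absorbed, so that
\begin{equation}
\max_k\|\bze_k\|=O(\|\bze\|+b),\qquad
\sum_k\|\bze_k\|^2=O\Big(\|\bze\|^2+\sum_kb_k^2\Big),
\label{eq:sums}
\end{equation}
and then
\begin{equation}
\bze_m=\bPhi(t,s)\bze+O(\rho\|\bze\|+b).
\label{eq:zm}
\end{equation}

In the flat case, Step 1 and~\eqref{eq:z3} give $\bd=\bze_m-\bze+O(\rho\|\bd\|+T\Delta_x)$. Hence $\bd=O(\|\bze\|+b)$, and~\eqref{eq:a} follows from~\eqref{eq:zm}.

In the nonflat case, apply~\eqref{eq:b} and~\eqref{eq:z3} to piece $k$:
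\begin{equation*}
\bd_k-(\bze_k-\bze_{k-1})=O\big(\|\bze_{k-1}\|^2+b_k^2+T_k\omega\big).
\end{equation*}
Now $\sum_kb_k^2\leq2m\Delta_n^2+2(T\omega)^2\leq6T\omega$. Summing over $k$ and using~\eqref{eq:sums},
\begin{equation}
\bd=\bze_m-\bze+O\big(\|\bze\|^2+T\omega\big).
\label{eq:tele}
\end{equation}
With~\eqref{eq:zm}, this proves~\eqref{eq:a}. In particular, $\|\bd\|^2=O(\|\bze\|^2+b^2)=O(\|\bze\|^2+T\omega)$. Comparing~\eqref{eq:tele} with~\eqref{eq:z3} for the whole interval proves~\eqref{eq:b}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix $\xo\in\cX$, which is observable by Assumption~\ref{ass:tau}. Apply Lemma~\ref{lem:shadow} to the whole library, for which $\bze=\bxi(s)+O(\rho\|\bxi(s)\|)$. For $t-s\leq\tau$, and as long as the state and the estimate stay in $\mathcal B$,
\begin{equation}
\|\bxi(t)-\bPhi(t,s)\bxi(s)\|\leq C_1\big(\rho\|\bxi(s)\|+\beta\big).
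\label{eq:win}
\end{equation}
Choose $\rho$ so that $C_1\rho\leq(1-q)/2$. Suppose that $\|\bx(s)-\xo\|<\rho/2$ and that $\|\bxi(s)\|$ and $\beta$ are small. The state moves by at most $\beta$ during the window. By~\eqref{eq:win}, $\|\bxi(t)\|\leq2\|\bxi(s)\|+C_1\beta$, and by~\eqref{eq:step} the next step has length $O(\|\bxi(s)\|+\beta)$. Induction on $t$ shows that the estimate stays in $\mathcal B$ throughout the window.

Assumption~\ref{ass:tau} and Lemma~\ref{lem:linear}(i) give $\|\bPhi(s+\tau,s)\|\leq q$, so
\begin{equation*}
\|\bxi(s+\tau)\|\leq\tfrac{1+q}2\|\bxi(s)\|+C_1\beta .
\end{equation*}
Cover $\cX$ with finitely many of the open balls of radius $\rho/2$, take the worst constants, and iterate over windows. For small $\epsilon_0$ the smallness conditions persist, and~\eqref{eq:upper} follows.
\end{IEEEproof}

The lower bounds need a finer description of one step. Let $\bx(t)\equiv\xo$, and let the gradients of $\cS$ be independent at $\xo$. Then $\cS_0=\cS$, and~\eqref{eq:z3} holds without regularity. Put
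\begin{gather*}
\bar\gamma=1+\gamma,\qquad\bH=\bA_\cS\bA_\cS^\top,\qquad\bR=\gamma(\gamma\bI+\bH)^{-1},\qquad\bPi=\bI-\bP_\cS,\\
B(\ba,\bb)=\bPi\sum_{i,j\in\cS}a_ib_j\nabla^2h_i\,\bg_j .
\end{gather*}
Uniformly in $\gamma$, one has $\|\bR\|\leq1-2\kappa/\bar\gamma$ for some $\kappa>0$, while $(\gamma\bI+\bH)^{-1}$ and $\bI-\bR$ are $O(1/\bar\gamma)$. Associate with an estimate $\bz$ the vectors
\begin{equation*}
\br=\bH^{-1}\big(\bh_\cS(\bz)-\bh_\cS(\xo)\big),\qquad\bp=\bz-\bze_\cS(\bz,\xo).
\end{equation*}

\begin{lemma}
Suppose that a report of $\cS$ with noise $\bn$ moves the estimate from $\bz$ to $\bz'$, both within distance $d\leq d_0$ of $\xo$. Let $u=\|\br\|+\|\bn\|$. Then
\begin{align}
\br'&=\bR\br+(\gamma\bI+\bH)^{-1}\bn+O(du/\bar\gamma),&\br'-\br&=O(u/\bar\gamma),\label{eq:r}\\
\bPi(\bp'-\bp)&=B(\br,\br-\br')+O(du^2/\bar\gamma),&\bp'-\bp&=O(u^2/\bar\gamma).\label{eq:p}
\end{align}
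Here $d_0>0$ and the hidden constants do not depend on $\gamma$.
\label{lem:one}
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:kkt}, $\bz'-\bz=\bA_\cS(\bz')^\top\bla$ with $\gamma\bla=\bn-\bH\br'$. Expanding $\bh_\cS$ gives $\br'-\br=\bla+O(d\|\bla\|)$. Hence $(\gamma\bI+\bH)\bla=\bn-\bH\br+O(d\|\bla\|)$. For small $d_0$ this yields $\bla=O(u/\bar\gamma)$ and~\eqref{eq:r}.

Since $(\bI-\bP_\cS(\bz))(\bz'-\bz)=O(\|\bla\|^2)$, equation~\eqref{eq:z3} gives $\bp'-\bp=O(\|\bla\|^2+\|\bla\|\|\br\|)=O(u^2/\bar\gamma)$. Write $\bze_\cS(\bz,\xo)=\bA_\cS(\bz)^\top\tilde\br$, where $\tilde\br=\br+O(d\|\br\|)$. The projector $\bPi'=\bI-\bP_\cS(\bz')$ annihilates $\bA_\cS(\bz')^\top$, and hence both $\bz'-\bz$ and $\bze_\cS(\bz',\xo)$. Therefore
\begin{equation*}
\bPi'(\bp'-\bp)=\bPi'\big(\bA_\cS(\bz)-\bA_\cS(\bz')\big)^\top\tilde\br=-B(\br,\bla)+O(d\|\br\|\|\bla\|).
\end{equation*}
As $\bPi'=\bPi+O(d)$, this proves~\eqref{eq:p}.
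\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
If~\eqref{eq:bracket} holds, let $\cS$ be that pair; then $B$ is not symmetric. Otherwise, take $\cS=\{i\}$ if~\eqref{eq:flat} fails for some $i=j$. In the remaining case~\eqref{eq:flat} fails for a pair, whose gradients must be independent, and $\cS$ is this pair. In all cases $B\neq0$. Call a step \emph{ordinary} if its time is not a multiple of $\tau$. The argument also covers $\tau=\infty$, when all steps are ordinary.

\emph{Step 1: the noise.} Let $m=\lceil\bar\gamma\rceil$. Let $\bar\br$ run periodically around the triangle $\0,\epsilon\ba,\epsilon\bb$, covering each side in $m$ equal ordinary steps and pausing at the other steps. On an ordinary step from $\bar\br$ to $\bar\br'$, use the noise
\begin{equation}
\bn=(\gamma\bI+\bH)\bar\br'-\gamma\bar\br=\bH\bar\br'+\gamma(\bar\br'-\bar\br).
\label{eq:ref}
\end{equation}
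Use $\bn=\0$ on the other steps. The noise is admissible for $\epsilon=\Delta_n/C\leq1$, with $C$ independent of $\gamma$.

Along a side from $\bv$ to $\bw$, the terms $B(\bar\br,\bar\br-\bar\br')$ sum to $\frac12B(\bv+\bw,\bv-\bw)+\frac1{2m}B(\bw-\bv,\bw-\bv)$. Over one lap they sum to $\epsilon^2\bnu$, where
\begin{equation*}
\bnu=\frac{B(\bb,\ba)-B(\ba,\bb)}2+\frac{B(\ba,\ba)+B(\bb,\bb)+B(\bb-\ba,\bb-\ba)}{2m}.
\end{equation*}
Exchanging $\ba$ and $\bb$ changes the sign of the first fraction only. If $B$ is not symmetric, fix a pair with $B(\ba,\bb)\neq B(\bb,\ba)$. One of its two orders gives $\|\bnu\|\geq\frac12\|B(\bb,\ba)-B(\ba,\bb)\|$, a bound independent of $\gamma$. If $B$ is symmetric, choose $\ba$ with $B(\ba,\ba)\neq\0$ and $\bb=\0$, so that $\bnu\neq\0$.

\emph{Step 2: the residual follows the reference.} All hidden constants below are independent of $\gamma$. Suppose, for a small $\eta>0$, that
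\begin{equation*}
\limsup_t\|\bxi(t)\|<d:=\eta\min\{1,\epsilon+\tau\epsilon^2\},
\end{equation*}
and discard an initial stretch so that $\|\bxi(t)\|\leq d$. Let $\be=\br-\bar\br$. On an ordinary step, \eqref{eq:r} and~\eqref{eq:ref} give
\begin{equation}
\be'=\bR\be+O\big(d(\|\be\|+\epsilon)/\bar\gamma\big).
\label{eq:e}
\end{equation}
For small $\eta$, convexity of the square yields $\|\be'\|^2\leq(1-\kappa/\bar\gamma)\|\be\|^2+O(d^2\epsilon^2/\bar\gamma)$.

On any other step the estimate moves by $O(d/\bar\gamma)$. This follows from~\eqref{eq:kkt} if $\gamma\geq1$ and is trivial if $\gamma<1$. On such a step $\bp$ changes by $O(d/\bar\gamma)$, and $\|\be\|^2$ changes by $O(d(d+\epsilon)/\bar\gamma)$.

Let $\langle\cdot\rangle$ denote the upper long-run average over ordinary steps. Summing these inequalities gives
\begin{equation}
\langle\|\be\|^2\rangle=O\big(d^2\epsilon^2+d(d+\epsilon)/\tau\big)=O(\eta\epsilon^2).
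\label{eq:avg}
\end{equation}
The last equality uses $d\leq2\eta\epsilon$ when $\tau\epsilon\leq1$, and $d/\tau\leq2\eta\epsilon^2$ otherwise.

\emph{Step 3: the contradiction.} If $\tau\epsilon\leq1$, then $\br=O(\eta\epsilon)$, so~\eqref{eq:avg} gives $\langle\|\bar\br\|^2\rangle=O(\eta\epsilon^2)$. For small $\eta$ this contradicts $\langle\|\bar\br\|^2\rangle\geq\epsilon^2\|\ba\|^2/9$.

If $\tau\epsilon>1$, write
\begin{equation*}
B(\br,\br-\br')-B(\bar\br,\bar\br-\bar\br')=B(\be,\br-\br')+B(\bar\br,\be-\be').
\end{equation*}
By~\eqref{eq:r}, \eqref{eq:e}, \eqref{eq:avg} and the Cauchy--Schwarz inequality, the norm of the right side has average $O(\sqrt\eta\,\epsilon^2/\bar\gamma)$. The remainder in~\eqref{eq:p} and the non-ordinary steps contribute $O(\eta\epsilon^2/\bar\gamma)$ per ordinary step. Thus $\bPi\bp$ advances on average by
\begin{equation*}
\frac{\epsilon^2}{3m}\big(\bnu+O(\sqrt\eta)\big)
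\end{equation*}
per ordinary step. If $\sqrt\eta$ is small compared with $\|\bnu\|$, this contradicts the boundedness of $\bp$. Hence~\eqref{eq:lower} holds, and $c$ depends on $\gamma$ only through a lower bound on $\|\bnu\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
Theorem~\ref{thm:upper} with $\cX=\{\xo\}$ gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is clear. Theorem~\ref{thm:lower} gives (i)$\Rightarrow$(iii). Under (iv), $\bg_i$ is a smooth scalar multiple of $\ba_i$ or of $\bx-\bs_i$. Then $\nabla^2h_i\,\bv=\partial_\bv\bg_i\in\spn\{\bg_i,\bv\}$ for every $\bv$, which gives (iii).

Conversely, assume (iii), $N\geq3$ and coupling. Fix $i$, and put $\bu=\bg_i/\|\bg_i\|$ and $\bQ=\bI-\bu\bu^\top$, as functions on $\cU$. Then $D\bu=\bQ\nabla^2h_i/\|\bg_i\|$. Flatness with $j=i$ gives $(D\bu)\bu=\0$, so $D\bu=\bQ\nabla^2h_i\,\bQ/\|\bg_i\|$ is symmetric. Flatness with $j\neq i$ says that every nonzero $\bQ\bg_j$ is an eigenvector of $D\bu$. A proper eigenspace within $\bu^\perp$ would violate coupling. Hence $D\bu=\chi\bQ$ for a smooth function $\chi$.

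The rest is the classical argument for totally umbilic hypersurfaces. Symmetry of $\partial_\bv\partial_\bw\bu$ in the constant vectors $\bv,\bw$ gives
\begin{equation*}
(\partial_\bv\chi+\chi^2\bu^\top\bv)\,\bQ\bw=(\partial_\bw\chi+\chi^2\bu^\top\bw)\,\bQ\bv .
\end{equation*}
Since $\bQ$ has rank at least two, $\nabla\chi=-\chi^2\bu$. By uniqueness for this equation along paths in $\cU$, $\chi$ vanishes either everywhere or nowhere. In the first case $\bu$ is constant, and the sensor is of linear type. In the second, $\bs_i=\bx-\bu/\chi$ has Jacobian $\bI-\bQ-\bu\bu^\top=\0$, and the sensor is of range type.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stoch}]
(i) Put $\epsilon=\Delta_n$ and $d=\max_{k\leq t}\|\bxi(k)\|$. Define $\bar\br(k)$ from the actual noise by~\eqref{eq:ref}, with $\bar\br(0)=\0$, so that $\bar\br(k)=O(\epsilon)$. While $d$ is small, \eqref{eq:e} gives $\be(k)=O(d\epsilon)$, and~\eqref{eq:p} gives $d=O(\epsilon+t\epsilon^2)$. By~\eqref{eq:step} the next step has length $O(\epsilon)$. Induction therefore keeps $d$ small when $\epsilon+t\epsilon^2\leq\epsilon_0$.

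Expanding $\bh_\cS$ gives $\bP_\cS\bxi(t)=O(\epsilon+d^2)$. Summing~\eqref{eq:p} for the other component,
\begin{equation*}
\bxi(t)=\sum_{k=1}^tB\big(\bar\br(k-1),\bar\br(k-1)-\bar\br(k)\big)+O(\epsilon+t^2\epsilon^4).
\end{equation*}
The covariance of $\bar\br(k)$ converges geometrically to $\sigma^2[\bH(2\gamma\bI+\bH)]^{-1}$. Hence $\mathbb E[\bar\br(k-1)(\bar\br(k-1)-\bar\br(k))^\top]$ converges geometrically to $\sigma^2\bF$, where
\begin{equation*}
\bF=[\bH(2\gamma\bI+\bH)]^{-1}(\bI-\bR)=\tfrac1\gamma\big[(\gamma\bI+\bH)^{-1}-(2\gamma\bI+\bH)^{-1}\big].
\end{equation*}
Since $\bF$ is symmetric and $\nabla H_{ij}=\nabla^2h_i\,\bg_j+\nabla^2h_j\,\bg_i$, the sum has mean
\begin{equation*}
\tfrac12t\sigma^2\,\bPi\sum_{i,j}F_{ij}\nabla H_{ij}+O(\epsilon^2)=t\sigma^2\bmu+O(\epsilon^2).
\end{equation*}
Changing one noise vector changes the sum by $O(\epsilon^2)$. By the Efron--Stein inequality, each coordinate of the sum has variance $O(t\epsilon^4)=O(\epsilon^2)$. The claim follows.

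(ii) Use Theorem~\ref{thm:lower} with $\tau=\infty$, and take $\rho<c$ so small that the update is continuous for $\|\bxi\|\leq\rho$ and small noise. From each point of this closed ball, some finite sequence of arbitrarily small noise values drives the estimate out. These values can be taken in the interior of the support. By continuity, the exit persists for nearby starting points and nearby noise values. By compactness, there are $T$ and $\delta>0$ such that, from every point of the ball, an exit occurs within $T$ steps with probability at least $\delta$. The probability of no exit by time $lT$ is at most $(1-\delta)^l$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:metric}]
\emph{Step 1: the exceptional set.} Let $\mathcal W\subset(\mathbb R^N)^K$ be the subspace of tuples $(\bM\bg_j+a_j\bg_1+b_j\bg_j)_j$, for arbitrary matrices $\bM$ and scalars $a_j,b_j$. Reduce every component modulo $\bg_1$. The ambient dimension becomes $K(N-1)$. The image of $\mathcal W$ has dimension at most $N(N-1)+(K-1)-1$, because $\bM=\bI$, $b_j=-1$ gives zero. Thus
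\begin{equation*}
\operatorname{codim}\mathcal W\geq(K-N-1)(N-2)\geq3(N-2)\geq N .
\end{equation*}
Let $\mathcal Z$ consist of the tuples $(\bQ_j)_j$ of symmetric matrices such that $(\bQ_j\bv)_j\in\mathcal W$ for some unit vector $\bv$. It is closed, by compactness of the sphere. For fixed $\bv$ the map $(\bQ_j)_j\mapsto(\bQ_j\bv)_j$ is onto, so the admissible tuples form a subspace of codimension $\operatorname{codim}\mathcal W\geq N$. These subspaces form a smooth bundle over a sphere of dimension $N-1$. Its image $\mathcal Z$ therefore has measure zero.

\emph{Step 2: some bracket leaves its plane.} Let $\bff_j=\alpha_j\bG\bg_j$. Suppose that $[\bff_1,\bff_j]\in\spn\{\bff_1,\bff_j\}$ at $\xo$ for every $j$. The factors $\alpha_j$ do not affect this property. With $\bv=\bG\bg_1\neq\0$,
\begin{equation*}
\bG^{-1}[\bG\bg_1,\bG\bg_j]=\nabla^2h_j\,\bv-\bM\bg_j,\qquad
\bM=\bG^{-1}\big(D(\bG\bg_1)\,\bG-\partial_\bv\bG\big).
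\end{equation*}
The matrix $\bM$ does not depend on $j$, so the Hessians would belong to $\mathcal Z$. Hence $[\bff_1,\bff_j]\notin\spn\{\bff_1,\bff_j\}$ for some $j\neq1$.

\emph{Step 3: the noise.} Let $\cS=\{1,j\}$. The matrix $\bA_\cS\bG\bA_\cS^\top$ is invertible near $\xo$. So there is a smooth projector $\bPi_\bz$ onto $\ker\bA_\cS(\bz)$ along $\spn\{\bff_1(\bz),\bff_j(\bz)\}$. Write $F_i(\bz,u)=\bz+u\bff_i(\bz)+u^2\bw_i(\bz)+O(|u|^3)$.

Let sensors $1,j,1,j$ report in turn, with innovations $\epsilon,\epsilon,-\epsilon,-\epsilon$. This is the usual commutator motion of nonholonomic control. It displaces the estimate by
\begin{equation*}
\epsilon^2\Big([\bff_1,\bff_j]+\sum_{i\in\cS}\big(2\bw_i-(D\bff_i)\bff_i\big)\Big)(\bz)+O(\epsilon^3).
\end{equation*}
Exchanging the two sensors changes the sign of the bracket only. For one of the two orders, the image $\bnu(\bz)$ of the coefficient of $\epsilon^2$ under $\bPi_\bz$ is therefore nonzero at $\xo$.

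By the inverse function theorem, one more report from each sensor, with innovations $O(\epsilon^2)$, restores $\bh_\cS$ to its initial value. The six steps send $\bz$ to $\bz+\epsilon^2\bnu(\bz)+O(\epsilon^3)$. If $\bh_\cS(\bz)=\bh_\cS(\xo)$, they require noise $O(\epsilon)$, so $\epsilon=\Delta_n/C$ is admissible.

Repeat this cycle from $\xo$. Until the estimate leaves a fixed small ball, each cycle advances it by at least $c\epsilon^2$ in the direction $\bnu(\xo)$. There is time for $\lfloor(\tau-1)/6\rfloor\geq\tau/12$ cycles. Letting all sensors report afterwards satisfies Assumption~\ref{ass:tau}, and the bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:frozen}]
For $\bc\in\cX$, take $q_\bc$ and $M_\bc$ from Lemma~\ref{lem:linear}. Choose $\rho_\bc$ so that the closed ball of radius $3\rho_\bc$ around $\bc$ lies in $\Omega$ and $\|\bA(\bz)-\bA(\bc)\|\leq1/(8M_\bc)$ on it. Select finitely many anchors whose open balls of radius $\rho_\bc/2$ cover $\cX$. Over these anchors, put $\rho=\min\rho_\bc$ and $q=\max q_\bc$. Fix an integer $m$ with $q^m\leq1/7$, and require $\epsilon_0\leq\rho/(4m)$.

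Assume for now that $\|\bxi(k)\|\leq\rho/4$ at all times before the one considered. Then an anchor is available whenever one is needed, and $\hbx(k-1)$ and $\bx(k)$ lie within $3\rho_\bc$ of the anchor used at step $k$. With $\bxi^-=\hbx(k-1)-\bx(k)$,
\begin{equation*}
\bxi(k)=\bLa_{\cI(k)}(\bc)\,\bxi^-+\bL_{\cI(k)}(\bc)\big(\bn(k)+\be(k)\big),\qquad
\|\be(k)\|\leq\frac{\|\bxi^-\|}{8M_\bc}.
\end{equation*}
If the anchor is constant on $(s,t]$, Lemma~\ref{lem:linear} and Assumption~\ref{ass:tau} give
\begin{equation*}
\|\bxi(t)\|\leq q^{\lfloor(t-s)/\tau\rfloor}\|\bxi(s)\|+\tfrac18\max_{s\leq k<t}\|\bxi(k)\|+C_1\beta .
\end{equation*}
Hence $\|\bxi(t)\|\leq\frac87(\|\bxi(s)\|+C_1\beta)$. If also $t-s\geq m\tau$, then $\|\bxi(t)\|\leq\frac27\|\bxi(s)\|+\frac87C_1\beta$.

Between two anchor selections the estimate moves by more than $\rho$, so the state moves by more than $\rho/2$. Since $\tau\Delta_x\leq\rho/(4m)$, this takes more than $2m\tau$ steps. A block of $2m\tau$ steps thus consists of at most two stretches with constant anchor, one of which has length at least $m\tau$. Therefore
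\begin{equation*}
\|\bxi(s+2m\tau)\|\leq\tfrac12\|\bxi(s)\|+3C_1\beta,
\end{equation*}
and the error within the block is at most $2\|\bxi(s)\|+3C_1\beta$. Iterating gives~\eqref{eq:upper} with $\psi=2^{-1/(2m)}$. For small $\epsilon_0$ this bound is at most $\rho/4$, which justifies the provisional assumption by induction on time.
\end{IEEEproof}

\end{document}
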